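# When Transformers Learn Routing on Trees: A Coherence Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent theory of tree-structured Chain-of-Thought (CoT) proves that population gradient descent from zero learns attention routing under a positive drive floor, provided that the identity tokens are exactly equicorrelated. It leaves open whether full rank is enough. We show that it is not, and we determine the order of worst-case correlation that training tolerates. Fix any task in that model with a positive drive floor and a null witness for every nontrivial head. Use $M$ unit-norm tokens, with $M$ large, and any step size covered by the drive-floor theorem. If all pairwise correlations are at most $c/\sqrt M$ in magnitude, the loss decays at the orthonormal rate, even for linearly dependent tokens. Conversely, for infinitely many $M$, we construct tokens with correlations at most $C/\sqrt M$ and smallest singular value at least $0.99$ on which routing is never learned. One token becomes a permanent attention sink, and the loss stays $\Omega(1/M)$. Allowing correlations $C\log^2M/\sqrt M$ raises this floor to $\Omega(1/\log^5M)$ and leaves a constant expected root loss on binary test trees of polylogarithmic size. The constants depend on the task.

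## 1 Introduction

A transformer that evaluates a tree must find the children and the function of each node. It does so by matching identity tokens, so its training depends on how these tokens are embedded. Anonymous (2026) analyzes this problem in a *canonical model* with fixed semantics and trainable attention. For equicorrelated tokens, gradient descent (GD) reduces to one margin per head and converges under a positive drive floor. Geometry enters through the effective step, which is bounded below using the smallest singular value $\sigma_{\min}$ of the token dictionary.

For other full-rank dictionaries, that work proves stationarity and a local convergence theorem. It lists convergence from zero as open. This is our first question:

(Q1) If a task is learned from zero with orthonormal tokens, is it learned with every linearly independent dictionary?

Exact equicorrelation is also fragile, since a generic perturbation destroys it. This leads to our second question:

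(Q2) How much unstructured correlation among $M$ tokens can training tolerate?

We answer both questions in terms of the **coherence** $\mu$, the largest absolute inner product between distinct unit-norm tokens. Our results hold for *every* task satisfying the drive-floor and null-witness hypotheses of Anonymous (2026), for large $M$, and throughout the step-size range of its drive-floor theorem.

- *Failure at coherence $C/\sqrt M$.* For infinitely many $M$, we construct dictionaries with $\sigma_{\min}$ as close to one as desired on which one token eventually outranks all others, for every query and every nontrivial head. The loss never tends to zero. Thus (Q1) has a negative answer.
- *Convergence at coherence $c/\sqrt M$.* Every dictionary below this level obeys the orthonormal convergence bound up to a constant, with no symmetry or rank assumption. Thus the answer to (Q2) has order $M^{-1/2}$.
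- *Failure on larger trees.* At coherence $C\log^2M/\sqrt M$, the limiting expected root loss can be constant on complete binary trees of depth $O(\log\log M)$.

### 1.1 Related Works

**Training with nonorthogonal tokens.** The closest work is Anonymous (2026). We use its model, its convergence theorem for orthonormal tokens, and its ideas of a witness barrier and a common descent direction. Cabannes et al. (2024) express associative-memory training through token correlations and exhibit interference and loss spikes. Their loss is convex, and the errors are transient for linearly independent inputs. Vural et al. (2026) analyze three gradient steps with random embeddings and identify a bias caused by the token mean. Our results concern worst-case dictionaries and the entire training trajectory.

**Local convergence and saturation.** Saturating units can defeat squared-error training (Wittner & Denker, 1987; Sontag & Sussmann, 1989). Attention can converge to locally optimal token selections (Ataee Tarzanagh et al., 2023), while Vasudeva et al. (2025) prove global convergence in a classification model under conditions that include near-orthogonality. Here the task is held fixed and is provably learned with orthonormal tokens. Only the geometry changes, and we bound its effect from both sides.

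**Attention sinks.** Xiao et al. (2024) named tokens that absorb attention regardless of content. Explanations include requirements of the task (Ran-Milo, 2026), polarization under gradient flow (Varre et al., 2026), and alignment of queries with sink keys (Sun et al., 2026). In our example the data treat all tokens identically, and the sink prevents the task from being solved.

**Notations.** Positive constants $c,C$ depend only on the task and may change between lines. Standard basis vectors are $\mathbf e_k$. Parameter norms are Frobenius norms, and $\|\cdot\|_{\rm op}$ is the operator norm.

## 2 Problem Setup and Transformer Architecture

We restate the canonical model. A *task* is a law on ordered rooted trees of bounded size, with leaf symbols in $[q]$ and node functions in a finite dictionary. Node $n$ has arity $a_n\le N_c$ and true value $y_n$. Leaves have arity and height zero. We assume that internal nodes occur with positive probability.

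### 2.1 Embedding Construction

The identity dictionary $B=[b_1,\dots,b_M]$ has unit columns, Gram matrix $G=B^\top B$, and coherence $\mu=\max_{j\ne k}|G_{jk}|$. An *instance* consists of a tree from the task and an independent uniform injection $\iota$ of its nodes into $[M]$.

### 2.2 Transformer Architecture and Iterative CoT Process

Head $h\in\{0,\dots,N_c\}$ has a trainable matrix $B^h$ and a score table $Z^h=B^\top B^hB$. Leaves hold $z_n=\mathbf e_{y_n}$. Internal nodes start at zero and are written in order of height, with equal heights in parallel. An internal node $n$ makes the following reads.

- In the function head $h=0$, every node $u$ is a candidate. Its content is its one-hot function code, or zero if it is a leaf.
- In child head $h\in[a_n]$, every node $u$ with $a_u\ge h$ is a candidate. Its content is the current value of its $h$-th child.

The read $r_h$ averages the contents using a softmax of the logits $Z^h_{\iota(u)\iota(n)}$. We call $\iota(u)$ the *key* and $\iota(n)$ the *query*. The correct candidate is $u=n$. The fixed semantic module then writes

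$$z_n=\sum_{f\text{ of arity }a_n}\ \sum_{\xi\in[q]^{a_n}} r_0(f)\prod_{h=1}^{a_n}r_h(\xi_h)\ \mathbf e_{f(\xi)}. \tag{1}$$

The instance loss is $\ell=\frac12\sum_n\|z_n-\mathbf e_{y_n}\|^2$, and $\mathcal L=\mathbb E\ell$. It depends only on the *gaps* $g^h_{jk}=Z^h_{kk}-Z^h_{jk}$, $j\ne k$. Let $\mathcal A$ be the set of *nontrivial* heads, which make a read with at least two candidates on some supported tree. It contains the function head. Other heads do not affect the training loss.

## 3 A Hard Dictionary and Its Expressive Capacity

Let $\mathbb F$ be a finite field of characteristic two, $m=|\mathbb F|^2$, and $\chi(z)=(-1)^{\operatorname{Tr}z}$. Define matrices indexed by $\mathbb F^2$ by $H_0=I$ and

$$H_a(y,y')=m^{-1/2}\chi\big((y_1-y_1')(y_2-y_2')/a\big)\qquad(a\ne0).$$

These normalized Hadamard matrices come from the standard quadratic-form construction of mutually unbiased bases (see Calderbank et al., 1997).

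**Definition 1 (Hard dictionary).** Fix $\epsilon\in(0,1)$, constants $\nu,A>0$, and an integer $p\ge4$. Put $\gamma=\sqrt{\nu/p}$ and $\rho=3\gamma^2/\epsilon$, and require $\gamma\le\epsilon/3$. Choose a $p$-element set $U\subset\mathbb F$ containing $0$. There are three types of token:

- the *ordinary tokens* $S=U\times\mathbb F^2$;
- the *free riders* $O=\{\circ\}\times\mathbb F^2$;
- a set $\Sigma$ of $J$ *sinks*, where $1\le J\le m/\log^5m$.

Thus $M=(p+1)m+J$. Set $\bar a=a$ for $a\in U$ and $\bar\circ=0$. Let $w$ be the symmetric matrix on $U\cup\{\circ\}$ with unit diagonal and

$$w_{ab}=\rho\quad(a\ne b\text{ in }U),\qquad w_{\circ a}=\gamma\quad(a\in U\setminus\{0\}),\qquad w_{\circ0}=0.$$

Let $\widetilde G$ be the direct sum of the block matrix $(w_{ab}H_{\bar a+\bar b})_{a,b}$ and $I_J$. Let $v$ equal $0$ on $S$, $m^{-1/4}/\log m$ on $O$, and $-m^{-1/4}\log m$ on $\Sigma$. With $\beta=A/\sqrt m$, define

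$$G=\widetilde G+vv^\top+\beta\mathbf 1\mathbf 1^\top-\operatorname{diag}(v_j^2+\beta),\qquad B=G^{1/2}. \tag{2}$$

We call $(0,y)$ and $(\circ,y)$ *twins*.

**Proposition 1.** *For large $m$, the matrix $G$ has unit diagonal and smallest eigenvalue at least $1-\epsilon$. Its off-diagonal entries have magnitude at most $(A+1)/\sqrt m$, except that entries between two sinks equal $(A+\log^2m)/\sqrt m$.*

The proof is in Appendix D. The dictionary causes no loss of expressivity: the choice $B^h=tI$ makes every gap at least $t(1-\mu)$, so the loss vanishes as $t\to\infty$.

## 4 Training Dynamics and Convergence Analysis

### 4.1 Training Process

Let $K$, $I_*$, and $N_*\ge2$ bound the height, the number of internal nodes, and the number of candidates in a read. Following Anonymous (2026), put

$$D=(N_c+1)\sum_{j=0}^{K-1}N_c^j,\qquad L_d=16I_*D^2,\qquad b_*=\log(2D(N_*-1)).$$

We run population GD on the matrices $B^h$ from zero with learning rate

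$$\eta=\alpha(M-1),\qquad 0<\alpha\le1/L_d, \tag{3}$$

and write $\mathcal L_t$ for the loss after $t$ steps. Let $F(d)$ be the loss when every gap of head $h$ equals $d_h$, and let $\Lambda_h=-\partial_{d_h}F$.

**Assumption 1 (Drive floor).** *$\underline\Lambda:=\min_{h\in\mathcal A}\inf\{\Lambda_h(d):d\ge0,\ d_h\le b_*\}>0$.*

**Assumption 2 (Null witnesses).** *Every $h\in\mathcal A$ has a null witness with positive probability. This is a wrong candidate that is a leaf (for $h=0$) or whose $h$-th child is still unwritten (for $h\ge1$).*

These are the task hypotheses of Theorems 3 and 4 of Anonymous (2026). They hold, for example, for its certified height-two Boolean families. Our proofs quote one result, its Theorem 3. Under Assumption 1 and (3), the orthonormal margin recursion $\bar d_{t+1}=\bar d_t+\alpha\Lambda(\bar d_t)$, $\bar d_0=0$, satisfies

$$F(\bar d_{T_1+i})\le\frac{2|\mathcal A|}{\alpha i}\quad(i\ge1),\qquad T_1=\Big\lceil\frac{b_*}{\alpha\underline\Lambda}\Big\rceil. \tag{4}$$

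### 4.2 Theoretical Results

**Theorem 1 (Convergence below the threshold).** *For every task satisfying Assumptions 1 and 2 there are constants $c,C,M_0$ with the following property. If $M\ge M_0$ and $B$ is any unit-norm dictionary with $\mu\le c/\sqrt M$, then GD from zero with any step (3) satisfies*

$$\mathcal L_t\le\frac{C}{1+\alpha t}\qquad(t\ge0).$$

*Every gap of every head in $\mathcal A$ tends to $+\infty$.*

**Theorem 2 (Permanent failure above the threshold).** *For every task satisfying Assumptions 1 and 2 and every $\epsilon\in(0,1)$, there are constants $\nu,p,A,C_*$ with the following property. For every sufficiently large power of four $m$ and every $1\le J\le m/\log^5m$, the unit-norm dictionary (2) satisfies*

$$\sigma_{\min}^2(B)\ge1-\epsilon,\qquad \mu\le\begin{cases}C_*/\sqrt M,&J=1,\\ C_*\log^2M/\sqrt M,&J\ge2.\end{cases}$$

*For GD from zero with any step (3), whenever $\alpha t\ge C_*$,*

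$$Z^h_{ik}-Z^h_{jk}\ge2\log(3+\alpha t)\qquad(h\in\mathcal A,\ i\in\Sigma,\ j\notin\Sigma,\ k\in[M]). \tag{5}$$

*Moreover, $\mathcal L_t\ge cJ/M$ for every $t\ge0$.*

The proofs are in Appendices C and D. Taking $j=k$ in (5) shows that the sinks beat the correct key of every other query by a diverging margin. One dictionary works for all steps (3), so neither a smaller learning rate nor early stopping removes the floor.

**The smallest singular value does not decide convergence.** Theorem 2 allows $\sigma_{\min}\ge0.99$. In contrast, for a sign vector $u$, the Gram matrix $(MI-uu^\top)/(M-1)$ is singular and has coherence $1/(M-1)$, so Theorem 1 covers it.

**How the sink forms.** The proof of Theorem 2 makes four effects quantitative.

1. A free rider is weakly correlated with so many ordinary tokens that their training gives it a large margin. It then receives almost no gradient as a query, while ordinary queries keep pushing it down as a key.
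2. The common direction $\beta\mathbf 1\mathbf 1^\top$ broadcasts this imbalance to all queries. The sinks lie opposite the free riders along $v$, so their scores rise.
3. Twins have proportional correlations with the other blocks of $\widetilde G$. Each free rider therefore remains a competitor of its twin, which sustains the imbalance forever.
4. In a tree containing a sink, each read is either captured by the sinks or nullified by the function read. The gradient that could lower the sinks is summable over time.

## 5 Generalization Analysis

The generalization theorem of Anonymous (2026) requires training loss $O(M^{-2})$, which the trajectory of Theorem 2 never reaches. Its predictions on larger trees also fail directly.

**Corollary 1 (Failure on larger trees).** *In Theorem 2, fix a test tree with $2\le V'\le M$ nodes, at least half of them leaves. For any functions and leaf values, and a uniform identity injection,*

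$$\liminf_{t\to\infty}\ \mathbb E\,\tfrac12\|z_{\rm root}-\mathbf e_{y_{\rm root}}\|^2\ \ge\ \tfrac18\big(1-e^{-JV'/M}-J/M\big).$$

The proof is in Appendix E. For $J=1$, the bound is constant on trees using a constant fraction of the identities. For $J=\lfloor m/\log^5m\rfloor$, it tends to $1/8$ once $V'/\log^5M\to\infty$. For comparison, the null prediction has root loss $1/2$.

## 6 Conclusion and Limitations

For each task with a drive floor and null witnesses, the worst-case coherence threshold for learning from zero has order $M^{-1/2}$. The constants on the two sides are task-dependent and do not match. The hard dictionary is adversarial, so larger coherence does not always cause failure, as equicorrelated tokens show. Its training-loss floor also decreases with $M$. We treat the canonical model, squared loss, fixed embeddings, and population GD with steps (3). Other losses, trained embeddings, and adaptive optimizers remain open.

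## A Forces and Single-Instance Estimates

All heads below lie in $\mathcal A$. We omit head and time indices when they are clear. Put

$$s_t=3+\alpha t,\qquad \tau_t=\log s_t>1.$$

Since $\alpha\le1$, the sum $\alpha\sum_ts_t^{-a}$ is bounded independently of $\alpha$ for each $a>1$. Also $\tau_{t+1}-\tau_t\le\alpha/s_t$.

Write $x^h_{jk}=e^{-g^h_{jk}}$ and $X=\max_{h,\,j\ne k}x^h_{jk}$. In an instance, a *comparison* $\omega=(h,u,n)$ is a wrong candidate $u$ of the head-$h$ read at $n$. Let $g_\omega$ be its gap, $x_\omega=e^{-g_\omega}$, $x=(x_\omega)_\omega$, and $\partial_\omega=\partial/\partial g_\omega$. The *force* on a gap is

$$\lambda^h_{jk}=-M(M-1)\frac{\partial\mathcal L}{\partial g^h_{jk}}=\mathbb E_{\rm tree}\sum_{\omega=(h,u,n)}\mathbb E\big[-\partial_\omega\ell\ \big|\ \iota(u)=j,\ \iota(n)=k\big]. \tag{6}$$

Define

$$P_{jk}(t)=\alpha\sum_{t'<t}\lambda_{jk}(t'),\qquad \Gamma=\frac1M\sum_{j\ne k}P_{jk}(\mathbf e_k-\mathbf e_j)\mathbf e_k^\top,\qquad d_k=\Gamma_{kk}.$$

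Because $g_{jk}=(b_k-b_j)^\top B^hb_k$, GD gives $B^h=B\Gamma B^\top$. Hence

$$Z=G\Gamma G,\qquad \mathbf 1^\top\Gamma=0. \tag{7}$$

**Lemma 1 (Derivatives and barrier).** *At all scores, the following hold.*

*(a) $|\partial_\omega\ell|+|\partial_\omega\partial_{\omega'}\ell|\le C\min\{1,x_\omega\}$. In particular, $|\lambda_{jk}|\le C$.*

*(b) $\ell\le C\|x\|^2$, $\ |\partial_\omega\ell|\le Cx_\omega\|x\|$, and*
$$-\partial_\omega\ell\ge x_\omega^2\,\mathbf 1\{\omega\text{ is a null witness}\}-Cx_\omega\|x\|^2.$$

*(c) $\mathcal L\ge cM^{-2}\min\{1,X\}^2$ and $F(d)\ge c\min\{1,e^{-d_h}\}^2$.*

*Proof.* The task has finite support, and on each tree $\ell$ is a polynomial in the attention weights. A first or second derivative of a weight that involves $g_\omega$ is bounded by a constant times the weight of $\omega$. That weight is at most $\min\{1,x_\omega\}$. This proves (a).

By (1), each $z_n$ is a subprobability vector. Thus $\ell$ is half the sum of squares of the nonnegative functions $1-z_n(y_n)$ and $z_n(y)$, $y\ne y_n$. These are smooth in $x$ on the closed orthant and vanish at $x=0$, so their gradients at zero are nonnegative. For $\|x\|\le1$ it follows that

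$$\partial\ell/\partial x_\omega=(Qx)_\omega+O(\|x\|^2)$$

for an entrywise nonnegative matrix $Q$. By (1), the deficit $1-z_n(y_n)$ is at least the weight that any one read gives to null contents. Hence $Q_{\omega\omega}\ge1$ for a witness. Since $-\partial_\omega=x_\omega\,\partial/\partial x_\omega$, part (b) follows for $\|x\|\le1$. For $\|x\|>1$ it follows from (a) and $\ell\le C$.

For (c), take $(h,j,k)$ attaining $X$. With probability at least $c/M^2$, a head-$h$ witness has key $j$ and query $k$. Its weight is then at least $X/(1+N_*X)$. For $F$, every head-$h$ witness has weight at least $e^{-d_h}/(1+N_*e^{-d_h})$. □

By (4) and Lemma 1(c), uniformly in $\alpha$,

$$\bar d_{h,t}\ge\tau_t/2-C\qquad\text{whenever }s_t\ge C. \tag{8}$$

**Lemma 2 (Cross-talk).** *Let $G$ have unit diagonal and coherence $\mu$. If the rows and columns of $T$ have $\ell_1$ norms at most $R$ and $R'$, respectively, then each entry of $GTG-T$ has magnitude at most $\mu R+\mu R'+\mu^2MR'$.*

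*Proof.* Write $G=I+E$ and bound the entries of $TE$, $ET$, and $ETE$. □

Given a set $\Sigma$ of sinks, define the *leak* $\kappa$ as the largest of the following quantities, with $\kappa=0$ if $\Sigma$ is empty:

- $|\partial_\omega\ell|$, for an instance containing a sink and a comparison whose key is not a sink;
- $|\lambda_{jk}|$, where exactly one of $j,k$ is a sink.

**Lemma 3 (Saturation).** *Always $\kappa\le C$. If the scores are invariant under permutations of $\Sigma$ and satisfy (5), then $\kappa\le Cs^{-2}$.*

*Proof.* The first claim is Lemma 1(a). For the second, take an instance containing a sink, a read at $n$, and a candidate with a non-sink key, possibly the correct candidate.

If the read also has a sink key, this candidate has weight at most $s^{-2}$. Otherwise it is a child read in a slot $h\le a_n$, and every sink node has arity less than $h$. The function read at $n$ then gives weight at most $Cs^{-2}$ to codes of arity $a_n$, and this factor multiplies the child read in (1). In both cases, the derivative of $\ell$ in the candidate's logit is $O(s^{-2})$. By (6), this also bounds $\lambda_{jk}$ for $j\notin\Sigma$ and $k\in\Sigma$.

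The derivatives in the logits of one read sum to zero. Their sum over sink keys is therefore $O(s^{-2})$ too. A given $k\notin\Sigma$ occurs together with a sink with probability at most $C|\Sigma|/M^2$. Thus $|\sum_{j\in\Sigma}\lambda_{jk}|\le C|\Sigma|s^{-2}$, and the summands are equal by symmetry. □

## B Margin Growth under Small Cross-Talk

Consider any dictionary and any partition $[M]=S\cup O\cup\Sigma$, where $O$ and $\Sigma$ may be empty. Given constants $\delta,s_0$, let $t_0$ be the first time with $s_t\ge s_0$. Call a time $t$ *regular* if, in every head:

- **(R1)** $|Z_{jk}-\Gamma_{jk}|\le\delta\tau$ for $k\in S$ and $j\in S\cup O$;
- **(R2)** if $t\ge t_0$, then $g_{jk}\ge2\tau$ for $k\in O$ and $j\in(S\cup O)\setminus\{k\}$;
- **(R3)** $|\Sigma|\kappa/M\le s^{-2}$.

**Lemma 4 (Tracking).** *There are task constants $\delta,s_0,M_0,c,C$ with the following property. Suppose that $M\ge M_0$, $|S|\ge(1-\delta)M$, and all times before $t$ are regular. Then at time $t$, for distinct $j,k\in S\cup O$:*

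- **(T1)** *$|P_{jk}|\le Cs^{0.04}$ and $\|\Gamma\mathbf e_k\|_1\le C\tau$. If $k\in O$, then $\|\Gamma\mathbf e_k\|_1\le C$.*
- **(T2)** *If $k\in S$ and $t\ge t_0$, then $0.49\tau\le d_k\le\tau+C$.*
- **(T3)** *$P_{jk}(t)\ge P_{jk}(t')-C$ for $t'\le t$, and $P_{jk}(t)\ge c\alpha\sum_{t_0\le t'<t}x_{jk}(t')^2-C$.*
- **(T4)** *If $t\ge t_0$ is also regular, then $x_{jk}\le s^{-0.48}$.*

*Proof.* **Force bounds.** Take $\delta\le10^{-3}$ small enough that, conditional on two non-sink identities, an instance is sink-free with probability at least $1/2$. At a regular time, (R3) shows that instances with sinks contribute $O(s^{-2})$ to $\lambda_{jk}$. It also shows that sink keys contribute at most $\alpha s^{-2}$ in magnitude to an increment of $d_k$. If the bound in (T4) holds for all non-sink pairs, then (6), Lemma 1(b), and Assumption 2 give

$$c_0x_{jk}^2-C_0s^{-1.4}\le\lambda_{jk}\le C_0x_{jk}s^{-0.48}+C_0s^{-1.4}. \tag{9}$$

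The constants $c_0,C_0$ do not depend on $s_0$. Using (8), fix $s_0$ so that $s_t\ge s_0$ implies

$$\bar d_h\ge0.49\tau+1,\qquad (C_0+1)s^{-1.4}\le\tfrac12,\qquad \frac{c_0}{2e^2}s^{-0.99}-(C_0+1)s^{-1.4}\ge\frac1s. \tag{10}$$

Later constants $C$ may depend on $s_0$, but not on $\delta$.

**Up to time $t_0$.** All forces are bounded, so $|P_{jk}|\le C$. This gives (T1), (T3), and the upper bound in (T2).

Put $E_t=\max_{h,\,k\in S}|d^h_k-\bar d_h|$. By (R1), every gap within $S$ differs from $\bar d_h$ by at most $E_t+C(\delta+1/M)$. Conditional on two identities in $S$, an instance uses a token outside $S$ with probability at most $C\delta$. When all gaps equal $\bar d$, the force (6) equals $\Lambda_h(\bar d)$. Lemma 1(a) therefore gives

$$|\lambda_{jk}-\Lambda_h(\bar d)|\le C(E_t+\delta+1/M)\qquad(j,k\in S).$$

At most $\delta M$ keys lie outside $S$, so $E_{t+1}\le(1+C\alpha)E_t+C\alpha(\delta+1/M)$. Since $\alpha t_0\le s_0$, we obtain $E_{t_0}\le1$ for small $\delta$ and large $M$. With (10), this proves (T2) at $t_0$.

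**Gap bounds.** Suppose (T1)–(T3) hold at a regular time $t\ge t_0$, and let $k\in S$. By (T3), $\Gamma_{jk}\le C/M$ for non-sink $j\ne k$. By (T1), at most $C/\delta$ entries of column $k$ exceed $\delta\tau$ in magnitude. For large $M$, (R1) then gives

$$\begin{aligned}g_{jk}&\ge d_k-3\delta\tau&&\text{for every non-sink }j\ne k,\\ g_{jk}&\le d_k+3\delta\tau&&\text{for at least }M/2\text{ such }j.\end{aligned} \tag{11}$$

Together with (T2) and (R2), this proves (T4), and hence (9), at time $t$.

**Induction after $t_0$.** Summing (9) over earlier times gives (T3) and $|P_{jk}|\le Cs^{0.04}$. For $k\in O$, (R2) and (9) give $|\lambda_{jk}|\le Cs^{-1.4}$, so $\|\Gamma\mathbf e_k\|_1\le C$.

Let $k\in S$. If $d_k\le0.49\tau+1$, then (9)–(11) show that $d_k$ increases by at least $\alpha/s$. Otherwise it decreases by at most $1/2$. Either way the lower bound in (T2) persists.

If $d_k\ge\tau$, then (9) and (11) bound its increment above by $C\alpha s^{-1.4}$. Every increment is at most $C$. Summing from the last time with $d_k<\tau$, or from $t_0$, gives $d_k\le\tau+C$. Finally, $P_{jk}\ge-C$ for non-sink keys, and sink keys contribute at most $C$ to $M^{-1}\sum_j|P_{jk}|$. Hence $\|\Gamma\mathbf e_k\|_1\le2M^{-1}\sum_j|P_{jk}|\le2d_k+C$. □

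## C Proof of Theorem 1

**Tracking for polynomial time.** Take $S=[M]$ and $\mu\le c_*/\sqrt M$ with $c_*\le1$. Only (R1) needs checking. If the earlier times are regular and $s\le M^3+1$, then (T1) bounds the column norms of $\Gamma$ by $C\tau$ and its row norms by $CM^{0.12}$. Lemma 2 gives

$$|Z_{jk}-\Gamma_{jk}|\le CM^{-0.38}+Cc_*^2\tau\le\delta\tau$$

for small $c_*$ and large $M$. By induction, all these times are regular. Thus

$$X\le s^{-0.48}\qquad(s_0\le s\le M^3+1). \tag{12}$$

**Descent.** We claim that there is a task constant $x_0\in(0,1)$ such that

$$X\le x_0\quad\Longrightarrow\quad\mathcal L_{t+1}\le\mathcal L_t-c\alpha\mathcal L_t^2. \tag{13}$$

Move each $B^h$ in the direction of the orthogonal projector onto the span of the tokens. This direction has squared norm at most $|\mathcal A|M$, and it raises $g_{jk}$ at rate $1-G_{jk}\in[1/2,3/2]$. Put $V=M^{-2}\sum_{h,\,j\ne k}(x^h_{jk})^2$. By Lemma 1(b), the loss decreases at rate at least $cV-CXV$, and $\mathcal L\le CV$. For small $x_0$, this yields $\|\nabla\mathcal L\|^2\ge c\mathcal L^2/M$.

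Let $\Delta^h$ be the GD step and $Y^h=B^\top\Delta^hB$. The increment of $\Gamma$ has row and column norms at most $C$, so Lemma 2 bounds every entry of $Y^h$ by $C$. Hence $X\le Cx_0$ along the step. By Lemma 1(a), the second derivative of the loss along the step is at most

$$Cx_0\sum_h\Big(\frac1M\sum_k(Y^h_{kk})^2+\frac1{M^2}\|Y^h\|^2\Big)\le\frac{Cx_0}M\sum_h\|\Delta^h\|^2.$$

For the first term we used that the Gram matrix $(G_{jk}^2)$ of the matrices $b_kb_k^\top$ has row sums at most $2$. For the second we used $\|Y^h\|\le\|G\|_{\rm op}\|\Delta^h\|$ and $\|G\|_{\rm op}^2\le2M$. Since $\eta\le M$, a small $x_0$ gives $\mathcal L_{t+1}\le\mathcal L_t-\frac\eta2\|\nabla\mathcal L\|^2$. This proves (13).

**All later times.** By (12), $X\le x_0$ from a time $t_1$ with $\alpha t_1\le C$ through the first time $t_2$ with $s\ge M^3$. Lemma 1(b) gives $\mathcal L_{t_2}\le CM^{-2.88}$. By Lemma 1(c), any parameters with such a loss have $X\le CM^{-0.44}\le x_0$. Induction therefore extends (13) to every $t\ge t_1$.

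It follows that $1/\mathcal L_{t+1}\ge1/\mathcal L_t+c\alpha$ for $t\ge t_1$. Since $\mathcal L\le C$ at all times, the stated rate follows. Lemma 1(c) then gives $X\to0$. □

## D Proofs of Proposition 1 and Theorem 2

### D.1 Proof of Proposition 1

For $a\ne0$, summing first over $\xi_1$ gives

$$\frac1m\sum_{\xi\in\mathbb F^2}\chi(a\xi_1\xi_2+\xi_1y_1+\xi_2y_2)=m^{-1/2}\chi(y_1y_2/a).$$

Thus $H_a$ is the convolution operator with Fourier multiplier $\chi(a\xi_1\xi_2)$. In particular, it is symmetric and orthogonal, $H_aH_b=H_{a+b}$, and $H_a\mathbf 1=\mathbf 1$.

The non-sink part of $\widetilde G$ is conjugate to $w\otimes I$ by $\operatorname{diag}(H_{\bar a})$. Set $u_a=\sqrt\rho$ on $U$ and $u_\circ=\sqrt{\epsilon/3}$. Then

$$w=uu^\top+\operatorname{diag}(1-u_a^2)-\gamma(\mathbf e_\circ\mathbf e_0^\top+\mathbf e_0\mathbf e_\circ^\top).$$

Since $\rho\le\gamma\le\epsilon/3$, its eigenvalues are at least $1-2\epsilon/3$. The rank-one terms in (2) are positive semidefinite, and the diagonal correction tends to zero. The entry bounds follow directly from (2). □

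### D.2 Proof of Theorem 2

**Constants.** With $C,\delta$ from Lemma 4, set $\nu=3(C+3)$. Choose $p$ so large that

$$\gamma\le\epsilon/3,\qquad 2/p\le\delta,\qquad 2C\gamma(p\rho+\gamma)\le\delta/2. \tag{14}$$

This is possible because $p\rho=3\nu/\epsilon$ is fixed while $\gamma\to0$. It ensures $|S|\ge(1-\delta)M$. Step 4 supplies $c_1>0$ and $s_1\ge s_0$ depending only on these choices. Step 5 then chooses $A$, and $m$ is taken large last.

We write $\mathsf{err}$ for any quantity of magnitude $O(\tau/\log^2m)$. Its implied constant may depend on all these constants, but not on $m,J,\alpha,t$.

**Symmetry.** The matrix $G$ is invariant under simultaneous translations of the $p+1$ blocks and under permutations of $\Sigma$. The loss is invariant under every relabeling of tokens. By (7), $\Gamma$ and $Z$ keep both symmetries at all times. Hence the non-sink blocks $\Gamma_{ab}$ are convolution matrices. They commute with every $H_c$ and have equal row and column $\ell_1$ norms. Write $d_a$ for the common diagonal entry in block $a$.

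**Induction.** We prove that every time is regular and that (5) holds whenever $s\ge s_1$. Assume this for all times before $t$. Then (T1)–(T3) hold through time $t$, and Lemma 3 gives

$$\kappa\le Cs_1^2s^{-2}\qquad\text{at all times before }t. \tag{15}$$

Steps 1–3 below apply at every time up to $t$.

**Step 1: Row and column bounds.** We show that all rows and columns of $\Gamma$ have $\ell_1$ norm at most $C_1\tau$, where $C_1$ does not depend on $A$.

For the non-sink part, use (T1) and symmetry. By (15), entries with exactly one sink index are $O(s_1^2/M)$. Columns sum to zero, so this settles the case $J=1$.

For $J\ge2$, take distinct sinks $i,i'$. The zero column sum gives $(J-1)\Gamma_{i'i}=-d_i+O(s_1^2)$, so it suffices to bound $|d_i|$. The vector $\mathbf e_i-\mathbf e_{i'}$ is an eigenvector of $G$ with eigenvalue $1-v_i^2-\beta$. Therefore

$$g_{i'i}=(1-v_i^2-\beta)^2(d_i-\Gamma_{i'i}),\qquad |g_{i'i}|\ge|d_i|/2-Cs_1^2.$$

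The increment of $d_i$ is $-\alpha(M-1)\,\partial\mathcal L/\partial Z_{ii}$, and $i$ occurs with probability at most $C/M$. In a read with correct weight $\pi$, the derivative of $\ell$ in the correct logit has magnitude at most $C\pi(1-\pi)\le C\sum_\omega e^{-|g_\omega|}$, summed over that read. For $s\ge s_1$, (5) therefore bounds the magnitude of the increment by $C\alpha(e^{-|g_{i'i}|}+s^{-2})$.

When $|d_i|\ge4\tau$, this is at most $C'\alpha s^{-2}$, with $C'$ depending on $s_1$. Every increment has magnitude at most $C\alpha$. Hence $|d_i|\le4\tau+C''$, as required.

**Step 2: Expansion of the scores.** Define the *imbalance* $\phi=-(\Gamma\mathbf 1)_o$, which is the same for all $o\in O$. We claim that

$$Z_{jk}=(\widetilde G\Gamma\widetilde G)_{jk}+A\phi\,\mathbf 1\{j\in\Sigma\}+\zeta\,\mathbf 1\{j,k\in\Sigma\}+\mathsf{err},\qquad|\zeta|\le2C_1\tau. \tag{16}$$

Put $G'=\widetilde G-\operatorname{diag}(v_j^2+\beta)$. By (7),

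$$\begin{aligned}Z={}&G'\Gamma G'+(G'\Gamma v)v^\top+v(G'\Gamma^\top v)^\top+\beta(G'\Gamma\mathbf 1)\mathbf 1^\top\\&+(v^\top\Gamma v)vv^\top+\beta(v^\top\Gamma\mathbf 1)v\mathbf 1^\top.\end{aligned}$$

By Step 1, the first term differs entrywise from $\widetilde G\Gamma\widetilde G$ by $O(\tau\log^2m/\sqrt m)$. The next three terms have entries of this same order. Indeed, $\Gamma v$, $\Gamma^\top v$, and $\Gamma\mathbf 1$ are constant on each block and on $\Sigma$. Since $H_a\mathbf 1=\mathbf 1$, the matrix $G'$ increases the maximum norm of such a vector by a factor at most $p+1$.

For the fifth term, Step 1 gives $\|\Gamma\|_{\rm op}\le C_1\tau$, and $\|v\|^2\le2\sqrt m/\log^2m$. The product $|v_jv_k|$ is at most $m^{-1/2}$ unless both indices are sinks, when it is $m^{-1/2}\log^2m$. This gives $\zeta$ and $\mathsf{err}$.

For the last term, $J\le m/\log^5m$ gives

$$v^\top\Gamma\mathbf 1=-\frac{m^{3/4}}{\log m}\big(\phi+O(\tau/\log^3m)\big).$$

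Multiplication by $\beta v_j$ gives $A\phi+\mathsf{err}$ on sinks and $\mathsf{err}$ elsewhere. This proves (16).

**Step 3: Scores between non-sinks.** The $(a,b)$ block of $\widetilde G\Gamma\widetilde G$ is

$$\sum_{a',b'}w_{aa'}w_{b'b}\,H_{\bar a+\bar a'+\bar b'+\bar b}\,\Gamma_{a'b'}.$$

A term with nonzero Hadamard index has entries $O(\tau/\sqrt m)$, by (T1). Thus, entrywise,

$$Z_{ab}=\sum_{a',b':\ \bar a'+\bar b'=\bar a+\bar b}w_{aa'}w_{b'b}\,\Gamma_{a'b'}+\mathsf{err}. \tag{17}$$

Because $w_{\circ0}=0$, every term of nonzero weight other than $\Gamma_{ab}$ has both $a'\ne a$ and $b'\ne b$. Each $b'$ admits at most two values of $a'$. For $b\in U$, these terms have total weight at most $2\gamma(p\rho+\gamma)$. Now (T1) and (14) prove (R1).

By (T3), the off-diagonal non-sink entries of $\Gamma$ are at most $C/M$. A diagonal entry of $\Gamma$ can contribute to $Z_{jk}$ in (17) only if $j=k$ or $j,k$ are twins. With $T=\sum_{a\in U\setminus\{0\}}d_a$, we obtain

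$$\begin{aligned}Z_{jk}&\le\mathsf{err}&&\text{for distinct non-sinks that are not twins},\\ Z_{jk}&=\gamma\rho T-P_{jk}/M+\mathsf{err}&&\text{for twins},\\ Z_{kk}&=\gamma^2T+d_\circ+\mathsf{err}&&\text{for }k\in O.\end{aligned} \tag{18}$$

For $t\ge t_0$, (T1) and (T2) give $p\tau/3\le T\le Cp\tau$. If $k\in O$, then $Z_{kk}\ge\nu\tau/3-C+\mathsf{err}\ge3\tau+\mathsf{err}$. By (14), every other non-sink key scores at most $\delta\tau+\mathsf{err}$. This proves (R2).

**Step 4: The imbalance keeps growing.** We show that, in every head,

$$\phi\ge c_1\tau\qquad\text{if }s\ge s_1. \tag{19}$$

Fix a head. Put $\psi=M^{-1}\sum_{k\in S}P_{ok}(t)$ for $o\in O$, and $\theta=p\gamma\rho/3$. The entries of row $o$ in the columns $O\cup\Sigma$ have total magnitude at most $C$, by (T1), symmetry, and (15) for large $m$. Thus $|\phi-\psi|\le C$. If $\psi\ge\theta\tau_t/16$, then (19) follows for large $s_1$. Assume that $\psi<\theta\tau_t/16$.

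Let $\mathcal W$ be the set of times $t'<t$ with $\tau_{t'}\ge\tau_t/4$. For large $s_1$, they all exceed $t_0$. Fix $t'\in\mathcal W$ and a query $k$ in block $S_0=\{0\}\times\mathbb F^2$, with twin $k'\in O$. We claim that at time $t'$,

$$\frac1m\sum_{o\in O}x_{ok}^2\ge\frac12x_{jk}^2\qquad(j\in S\setminus\{k\}). \tag{20}$$

There are two cases.

*Late times, $\theta\tau_{t'}\ge\log m$.* By (T3), $P_{k'k}(t')/M\le\psi+C\le\theta\tau_{t'}/4+C$. Then (18) gives $Z_{k'k}-Z_{jk}\ge\theta\tau_{t'}/2$ for large $s_1$ and $m$. Hence $x_{k'k}^2\ge m\,x_{jk}^2$.

*Early times, $\theta\tau_{t'}<\log m$.* Here $\mathsf{err}=O(1/\log m)$. By (17) and (T1), the average of $Z_{ok}$ over $o\in O$ is $O(\tau_{t'}/m)+\mathsf{err}=o(1)$. By (18), $Z_{jk}\le o(1)$. Jensen's inequality proves (20).

We now show that the margin of block $S_0$ cannot grow unless $\psi$ does. For the fixed head $h$, define

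$$V_0=\frac1{M^2}\sum_{k\in S_0}\ \sum_{j\notin\Sigma,\,j\ne k}(x^h_{jk})^2,\qquad V=\frac1{M^2}\sum_{h'}\ \sum_{j,k\notin\Sigma,\,j\ne k}(x^{h'}_{jk})^2.$$

By (20), $V_0\le(2p+1)M^{-2}\sum_{k\in S}\sum_{o\in O}(x^h_{ok})^2$. Therefore (T3) and (T1) give

$$\alpha\sum_{\mathcal W}V_0\le C(\psi+C),\qquad\alpha\sum_{\mathcal W}V\le C\tau_t. \tag{21}$$

Average the increment of $d_k$ over $k\in S_0$. Instances with sinks contribute at most $C\alpha s^{-2}$, by (R3). Sink-free instances contribute at most

$$\frac{C\alpha M}{m}\ \mathbb E\Big[\mathbf 1\{\text{no sink}\}\sum_{\omega=(h,u,n):\ \iota(n)\in S_0}x_\omega\|x\|\Big]\le Cp\,\alpha\sqrt{V_0V}.$$

This uses Lemma 1(b), Cauchy–Schwarz, and the uniform distribution of each comparison's key and query over ordered pairs.

By (T2), $d_0$ grows over $\mathcal W$ by at least $0.49\tau_t-\tau_t/4-C\ge\tau_t/5$. Summing the increments and applying Cauchy–Schwarz with (21) yields

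$$\tau_t/5\le C+Cp\sqrt{\tau_t(\psi+C)}.$$

Thus $\psi\ge c\tau_t/p^2-C$, which proves (19). The choices of $c_1$ and $s_1$ involve only task constants, $p$, and $\theta$. All other constants entered through terms that vanish as $m\to\infty$.

**Step 5: Closing the induction.** Apply Lemma 2 to $\widetilde G$, whose coherence is at most $m^{-1/2}$. Every entry of $\widetilde G\Gamma\widetilde G$ has magnitude at most $(p+5)C_1\tau$. For $s\ge s_1$, $i\in\Sigma$, and $j\notin\Sigma$, equations (16) and (19) give

$$Z_{ik}-Z_{jk}\ge\big(Ac_1-2(p+6)C_1-1\big)\tau.$$

Choose $A=(2(p+6)C_1+3)/c_1$. This proves (5) at time $t$. Lemma 3 now extends (15) to time $t$. Since $J/M\le1/\log^5m$, condition (R3) follows for large $m$. The induction is complete. The geometric claims follow from Proposition 1.

**The loss floor.** If $s\ge s_1$, then with probability at least $cJ/M$ the tree has an internal node and exactly one sink, located at a leaf. By (5), the root's function read gives that leaf weight at least $1/N_*$. Its code is null, so $\ell\ge1/(2N_*^2)$.

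If $s<s_1$, then (16) and Step 1 bound all scores independently of $m$. Every null witness has weight bounded below, so the loss exceeds $J/M$ for large $m$. □

## E Proof of Corollary 1

The event that the test tree contains a sink and its root is not a sink has probability at least $1-e^{-JV'/M}-J/M$. On this event, (5) and the symmetry of $\Sigma$ show that the root's function read tends to the uniform distribution on the sink nodes.

Let $R$ be the fraction of these nodes that are leaves. By (1), the root loss has lower limit at least $R^2/2$. Conditional on the event, the nonroot nodes are exchangeable, so $\mathbb ER$ equals the number of leaves divided by $V'-1$. This is at least $1/2$. Jensen's inequality gives $\mathbb ER^2/2\ge1/8$, and averaging over the finitely many injections proves the bound. □
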